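# On the Convergence Limits of Distributed Reactive Power and Storage Control on Microgrids

Claude

*Autonomous unpublished manuscript*

## SUMMARY

This manuscript determines how the worst-case speed of the dual decomposition algorithm of Cortés and Martínez depends on the horizon length $T$. We use their convexified model, with a common impedance angle in $(0,\pi/2)$ and batteries whose capacity exceeds their one-slot charging range. Any subset of the inverters may have a reactive power limit.

For every fixed microgrid, the worst-case asymptotic number of iterations per digit of accuracy is $\Theta(T^3)$, $\Theta(T^4)$, or at least exponential in $T$. An explicit condition on the limited inverters decides which case occurs. The original problem, which has no inverter limits, is cubic. Two neighboring limited inverters make any microgrid exponential, and a uniform feeder with $n\ge3$ generators, all limited, has order $2^{\Theta(nT)}$. Exponential slowness persists under node-wise preconditioning and stationary momentum of fixed order. For the basic algorithm, it also occurs at fixed accuracy with bounded forecasts on the boundary of feasibility.

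KEY WORDS: Microgrid control, battery control, inverter limits, dual decomposition, lower bounds

## 1. INTRODUCTION

Batteries and smart inverters allow a distribution network to absorb solar generation while keeping its voltages within limits. Since batteries link decisions made at different times, these devices are scheduled over a horizon, and the schedule is recomputed as forecasts change. A distributed scheduler is therefore useful only if its iteration count grows moderately with that horizon.

The paper [1] introduces a dual decomposition algorithm for this task and proves its convergence, without a rate. Its five-slot simulation runs for $60{,}000$ iterations, and faster dynamics are left as future work. The method builds on the single-slot algorithm of [2]. Reactive power limits are present in [2] but absent from [1]. The later algorithms in [3, 4] enforce such limits without storage dynamics, and [5] introduces an anti-windup rule for saturated storage.

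General results apply to all such quadratic programs. Dual gradient iterates have primal error $O(1/\sqrt k)$, with a constant that depends on the optimal multipliers [6]. They also converge linearly [7, 8], at a rate governed by a Hoffman constant [9]. Such constants are related to circuit imbalances [10], and chains of doubling constraints are the standard way of making them exponential; see, e.g., [11, Section 1.1]. These results do not say whether such chains can occur in a given microgrid, whose constraint matrix is fixed by the hardware. To our knowledge, no lower bound in terms of the horizon was available for this algorithm.

Here, we classify all microgrids that satisfy the assumptions of Section 2. The algorithm of [1] has a worst-case time constant of exact order $T^3$. When inverter limits are restored, the order is $T^3$, $T^4$, or at least exponential. In the last case, forecasts alone can arrange the active constraints so that a small energy imbalance passes between batteries and grows at each cycle. Hence the guarantee of [1] cannot be extended, with a polynomial rate, to any microgrid with two neighboring limited inverters.

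Section 2 gives the model, and Section 3 states the classification. Section 4 treats acceleration and finite accuracy. Sections 5 and 6 contain examples and conclusions. The theorems are proved in the Appendix.

### 1.1. Preliminary notation

We write $\mathbf e_l$ for a coordinate vector, $\rho(M)$ for a spectral radius, and $\|z\|_H^2=z^\top Hz$. Subscripts by index sets select rows or blocks, and $[\cdot]_+$ is the entrywise positive part. Asymptotic constants may depend on the microgrid and on fixed algorithm parameters, but not on $T$ or on the forecasts. For the uniform feeder defined below, they do not depend on $n$ either.

## 2. PROBLEM STATEMENT

As in the convergence analysis of [1], linearization remainders are dropped and voltage predictions are exact.

### 2.1. Microgrid model

Let $\mathcal G=\{1,\dots,n\}$ be the nodes with generation and storage. In slot $t\in\{1,\dots,T\}$, they choose charging rates $v(t)$ and reactive injections $q(t)$. Let $p(t)$ be the forecast of net active generation and $r(t)$ that of reactive load, with load-only nodes eliminated. Define
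$$P(t)=p(t)-v(t),\qquad Q(t)=q(t)-r(t),\qquad w(t)=W\big(cP(t)+sQ(t)\big).\tag{1}$$
Here $c=\cos\theta$, $s=\sin\theta$, and $w$ is a fixed multiple of the deviation of the squared voltages from their nominal value.

The matrix $W$ is that of [1, Lemma 2.1]. Its inverse $L=W^{-1}$ is a grounded Laplacian, so it is positive definite with nonpositive off-diagonal entries.

***Assumption* 2.1** (Lines and voltage band)
All lines have the same impedance angle $\theta\in(0,\pi/2)$. The voltage bounds satisfy $w_{\min}<0<w_{\max}$.

### 2.2. Battery and inverter models

Battery $l$ stores $x_l(t)=x_l(t-1)+v_l(t)\in[0,\beta_l]$, with $v_l(t)\in[V^l_{\rm dis},V^l_{\rm ch}]$ and $V^l_{\rm dis}<0<V^l_{\rm ch}$.

***Assumption* 2.2** (Effective rate limits)
For all $l\in\mathcal G$, it holds that $V^l_{\rm ch}-V^l_{\rm dis}<\beta_l$.

The nodes in a set $\mathcal R\subseteq\mathcal G$ are *limited*: they must satisfy $|q_l(t)|\le\bar q_l$, where $\bar q_l>0$. The setting of [1] is $\mathcal R=\emptyset$.

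### 2.3. Communication network

Distinct nodes $l,b\in\mathcal G$ are *neighbors* if $L_{lb}\ne0$. This is the communication graph of [1] without the connection point. The entry $W_{lb}$ is positive if $l$ and $b$ lie in the same component, and zero otherwise.

***Definition* 2.1** (Separated and balanced sets)
The *footprint* of $b\in\mathcal G$ is $S_b=\{l\in\mathcal R: L_{lb}\neq0\}$. The set $\mathcal R$ is *separated* if $|S_b|\le1$ for all $b$. It is *balanced* if $|S_b|\le2$ for all $b$ and there are numbers $\alpha_l>0$ such that
$$\alpha_l|L_{lb}|=\alpha_h|L_{hb}|\qquad\text{whenever }S_b=\{l,h\}.\tag{2}$$

***Lemma* 2.1** (Graph conditions)
If two limited nodes are neighbors, then $\mathcal R$ is not balanced. If the communication graph is a forest, then $\mathcal R$ is balanced if and only if no two limited nodes are neighbors and no node has three limited neighbors.

*Proof*
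If $l,h$ are limited neighbors and $\mathcal R$ is balanced, then $S_l=S_h=\{l,h\}$. Equation (2) gives $L_{ll}L_{hh}=L_{lh}^2$, contradicting positive definiteness. Three limited neighbors give a footprint of size at least three. Conversely, in a forest with neither configuration, the two-element footprints form a forest on $\mathcal R$. Then (2) can be solved edge by edge. □

### 2.4. The control problem and the algorithm

Given scaled prices $\pi(t)\ge0$, the schedule $z=(v,q)$ must minimize
$$\sum_{t=1}^T\Big(\tfrac12P(t)^\top WP(t)+\tfrac12Q(t)^\top WQ(t)+\pi(t)\mathbf 1^\top v(t)\Big)\tag{3}$$
subject to the voltage, energy, rate and inverter bounds. The *data* are $(p,r,\pi,x(0))$.

Up to a constant, (3) equals $\frac12\|z-z^\circ\|_H^2$, where $H=I_{2T}\otimes W$ and $z^\circ$ is the unconstrained minimizer. Write the constraints as $Gz\le g$. As in [1], each pair of upper and lower bounds may carry a fixed positive weight that depends on its node and type. Dual decomposition is the iteration
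$$z^k=z^\circ-H^{-1}G^\top\psi^k,\qquad \psi^{k+1}=\big[\psi^k+\gamma(Gz^k-g)\big]_+.\tag{4}$$
For $\mathcal R=\emptyset$, this is the algorithm of [1]. Inverter limits are dualized as in [2].

Let $M=GH^{-1}G^\top$. Following [1, Theorem 3.1], a step is *admissible* if $0<\gamma<2/\rho(M)$. The energy constraints contain the $T\times T$ summation matrix, whose norm is $\Theta(T)$. All other constraints act slot by slot. Hence
$$\rho(M)=\Theta(T^2).\tag{5}$$

## 3. CONVERGENCE RATE OF THE ALGORITHM

***Definition* 3.1** (Worst-case time constant)
With $z^\star$ the optimizer of (3), let
$$\mathcal N(T)=\sup\Big(1-\limsup_{k\to\infty}\|z^k-z^\star\|^{1/k}\Big)^{-1},$$
where the supremum is over all feasible data and all $\psi^0\ge0$.

Up to a constant factor, $\mathcal N(T)$ is the asymptotic number of iterations needed to gain one digit of accuracy.

***Theorem* 3.1** (Classification)
Fix a microgrid satisfying Assumptions 2.1 and 2.2. Let $\gamma=\gamma_0/\rho(M)$, with $\gamma_0\in(0,2)$ fixed. As $T\to\infty$, the following hold:

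1. If $\mathcal R$ is separated, in particular if $|\mathcal R|\le1$, then $\mathcal N(T)=\Theta(T^3)$.
2. If $\mathcal R$ is balanced but not separated, then $\mathcal N(T)=\Theta(T^4)$.
3. If $\mathcal R$ is not balanced, then $\mathcal N(T)\ge2^{\Omega(T)}$. If, in addition, $L$ is rational, then $\mathcal N(T)=2^{\Theta(T)}$.

The lower bounds hold for every admissible step, with zero prices and forecast entries of size $O(T)$.

The exponent can also grow with the network. The *uniform feeder* is the path $0,1,\dots,n$, where $n\ge3$ and node $0$ is the connection point. It has identical lines, devices and constraint weights, and $\mathcal R=\mathcal G$. We choose units so that $L$ has entries $-1$ next to the diagonal and $2$ on it, except that $L_{nn}=1$.

***Theorem* 3.2** (Uniform feeder)
Under Assumptions 2.1 and 2.2, the uniform feeder satisfies
$$\mathcal N(T)\ge\tfrac9{16}\,4^{\lfloor n/3\rfloor T}$$
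for every $T\ge1$ and every admissible step. For the step of Theorem 3.1, it also satisfies $\mathcal N(T)\le\mathrm{poly}(n,T)\,24^{nT}$.

Both results are proved in Appendix B.

## 4. ACCELERATION AND FINITE ACCURACY

### 4.1. Preconditioning and momentum

Common remedies for slow dual ascent are a change of metric [12] and momentum. Call an optimal multiplier *strict* if it is positive on the whole active set $A$, and let $M_A=G_AH^{-1}G_A^\top$. We consider methods whose error in the active multipliers obeys, near a strict multiplier,
$$e^{k+1}=\sum_{i=0}^{\ell-1}(a_iI-b_iDM_A)\,e^{k-i},\qquad\sum_i a_i=1.\tag{6}$$
The preconditioner $D$ is *node-wise* if it is symmetric positive definite and couples only constraints of the same node, possibly across all slots. This class includes preconditioned heavy-ball and constant-momentum Nesterov iterations.

***Theorem* 4.1** (Limits of acceleration)
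Let Assumptions 2.1 and 2.2 hold, and let $\mathcal R$ not be balanced. There is $\eta>0$ such that, for all large $T$, some feasible data with a strict multiplier have the following property. For every node-wise $D$ and all real $a_i,b_i$ as in (6), the recursion has a mode that affects the schedule and whose factor has modulus at least
$$1-2^{1-\eta T/\ell}.$$
This holds even if $D$ and the coefficients are tuned to those data.

### 4.2. Finite accuracy

An asymptotic rate might only become visible at very small errors. The next result shows that balance also decides the cost of reaching a fixed accuracy.

***Theorem* 4.2** (Finite accuracy)
Let Assumptions 2.1 and 2.2 hold.

1. If $\psi^0=0$ and $\gamma=1/\rho(M)$, then, for all feasible data and $k\ge1$,
$$\|z^k-z^\star\|_H^2\le\frac{C}{k}\|z^0-z^\star\|_H^2.$$
Here $C=O(T^3)$ if $\mathcal R$ is separated, $C=O(T^4)$ if it is balanced, and $C=2^{O(nT)}$ on the uniform feeder.
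2. Suppose that $\mathcal R$ is not balanced. There is $a>0$ such that, for all large $T$, there are two feasible data sets with entries $O(1)$ that differ by at most $2^{-\Omega(T)}$. Each forces the energy of one particular battery at one particular time, and the two forced values differ by $2a$.
3. For these data sets, any common $\psi^0\ge0$ and any admissible step, at least one of the two runs of (4) needs $2^{\Omega(T)}$ iterations before its error in that energy stays below $a/2$.

On the uniform feeder, parts 2 and 3 hold with $\Omega(nT)$ in place of $\Omega(T)$.

The proofs are in Appendix C.

## 5. EXAMPLES AND DISCUSSION

All three regimes occur on a path of three generators. The time constant is $\Theta(T^3)$ for $\mathcal R=\{1\}$, it is $\Theta(T^4)$ for $\mathcal R=\{1,3\}$, and it is at least exponential for $\mathcal R=\{1,2\}$. On a longer path, every second inverter may be limited while the order remains polynomial. Thus the position of the limits matters more than their number. For twelve limited inverters on a uniform feeder and the horizon $T=5$ used in [1], Theorem 3.2 gives $\mathcal N>6\times10^{11}$.

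These are worst-case statements about the convexified model, and they do not describe typical forecasts. The slow modes in Theorems 3.1, 3.2 and 4.1 may have small amplitude. The errors in Theorem 4.2 have constant size, but its instances lie on the boundary of feasibility. The iteration bounds concern (4) and (6), and do not exclude other methods such as interior-point algorithms. In contrast, the forecast sensitivity in part 2 of Theorem 4.2 is independent of both the algorithm and the cost.

## 6. CONCLUSIONS AND FUTURE WORK

Under Assumptions 2.1 and 2.2, the algorithm of [1] has a cubic worst-case time constant in the horizon. With inverter limits, the time constant remains polynomial exactly when the limited nodes form a balanced set. It remains open to find the exact exponential base for a given network, and to describe the behavior under random forecasts.

## APPENDIX

## A. AUXILIARY RESULTS

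For a schedule deviation $d=(\delta v,\chi)$, let $\omega$ and $\xi$ be the deviations of $w$ and $x$. If $p$ changes by $\delta p$, then (1) gives
$$L\omega(t)+c\big(\xi(t)-\xi(t-1)\big)-s\chi(t)=c\,\delta p(t).\tag{7}$$
Unless stated otherwise, $\delta p=0$ and $\xi(0)=0$. In that case, the Cauchy–Schwarz inequality yields
$$\|d\|_H^2\ge\sum_t\|s\chi(t)-c\,\delta v(t)\|_W^2=\sum_t\omega(t)^\top L\omega(t).\tag{8}$$

Let $\sigma_*$ be the least eigenvalue of $M_A$, minimized over all nonempty sets $A$ of linearly independent rows of $G$. The first lemma is a quantitative form of the error-bound argument of [7, 9].

***Lemma* A.1** (Upper bounds)
For an admissible step,
$$\mathcal N(T)\le\frac{2}{\gamma(2-\gamma\rho(M))\sigma_*}.$$
Moreover, part 1 of Theorem 4.2 holds with $C=\rho(M)/\sigma_*$.

*Proof*
Let $\Psi^\star$ be the set of optimal multipliers, and let $z(\psi)$ be the schedule that (4) associates with $\psi$. We claim that, if $\psi\ge0$ is supported on constraints active at $z^\star$, then
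$$\sigma_*\operatorname{dist}(\psi,\Psi^\star)^2\le\|z(\psi)-z^\star\|_H^2.\tag{9}$$

Fix $\psi^\star\in\Psi^\star$. Consider the vectors $u$ with $G^\top u=G^\top(\psi^\star-\psi)$ and with each $u_i$ between $0$ and $\psi_i^\star-\psi_i$. Choose one of least $1$-norm. Then $\psi+u\in\Psi^\star$.

Now consider the polyhedron of vectors $u'$ with $G^\top u'=G^\top u$, with $u'_iu_i\ge0$, and with support contained in that of $u$. It is bounded, since subtracting a small multiple of a recession direction from $u$ would contradict minimality. Each vertex $u'$ is supported on independent rows, so
$$\sigma_*\|u'\|^2\le u'^\top Mu'=\|z(\psi)-z^\star\|_H^2.$$
Since $u$ is a convex combination of vertices, (9) follows.

As in [1], nonexpansiveness of $[\cdot]_+$ gives, for every $\psi^\star\in\Psi^\star$,
$$\|\psi^{k+1}-\psi^\star\|^2\le\|\psi^k-\psi^\star\|^2-\gamma(2-\gamma\rho(M))\|z^k-z^\star\|_H^2.$$
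Thus $z^k\to z^\star$, and the multipliers of inactive constraints vanish after finitely many steps. From then on, (9) shows that $\operatorname{dist}(\psi^k,\Psi^\star)^2$ contracts by the factor $1-\gamma(2-\gamma\rho(M))\sigma_*$. The first statement follows because $\|z^k-z^\star\|_H^2\le\rho(M)\operatorname{dist}(\psi^k,\Psi^\star)^2$.

For $\gamma=1/\rho(M)$, the projected gradient estimate [14, Theorem 3.1] bounds the dual gap by $\rho(M)\operatorname{dist}(\psi^0,\Psi^\star)^2/(2k)$. This gap is at least $\frac12\|z^k-z^\star\|_H^2$. Applying (9) at $\psi=0$ proves the second statement. □

***Lemma* A.2** (Size of $\sigma_*$)
The quantity $1/\sigma_*$ is $O(T)$ if $\mathcal R$ is separated, $O(T^2)$ if $\mathcal R$ is balanced, and $2^{O(T)}$ if $L$ is rational. On the uniform feeder, it is at most $\mathrm{poly}(n,T)\,24^{nT}$.

*Proof*
In the variables $(\omega,c\,\delta v,c\xi,s\chi_{\mathcal R})$, let $E$ be the matrix of the equations
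$$\begin{aligned}(L\omega(t))_l+c\,\delta v_l(t)-s\chi_l(t)&=0,&&l\in\mathcal R,\\ c\xi_l(t)-c\xi_l(t-1)-c\,\delta v_l(t)&=0,&&l\in\mathcal G.\end{aligned}$$
It has full row rank. Deviations correspond bijectively to $\ker E$, with $\chi=(L\omega+c\,\delta v)/s$.

An independent set $A$ of constraints names at most $2nT$ variables that can be prescribed freely in $\ker E$. The other columns therefore contain a basis $B$ of $E$. For $i\in A$, let $d_i$ be the deviation whose kernel vector equals one at $i$ and is otherwise supported on $B$. This kernel vector has minimal support. Superposing the $d_i$ solves $G_Ad=y$ for any $y$, and the least value of $\|d\|_H^2$ among solutions is $y^\top M_A^{-1}y$. Hence
$$1/\sigma_*=O\big(nT\max_{A,i}\|d_i\|_H^2\big).\tag{10}$$

Suppose that $\mathcal R$ is balanced. Multiply the equations of each $l\in\mathcal R$ by $\alpha_l$, and rescale the columns by factors independent of $T$. Each column then has at most two nonzero entries, all equal to $\pm1$. For such a matrix, the coordinates of any column in any basis lie in $\{0,\pm\frac12,\pm1,\pm2\}$ [15]. Hence $d_i$ has bounded entries, and $\|d_i\|_H^2=O(T)$.

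If $\mathcal R$ is separated, the columns with two nonzero entries form a forest on the rows. At each node, this forest is a path of $\xi$-columns, with pendant $\delta v$-columns if the node is limited. A minimal dependent set is either a zero column, or two one-entry columns together with the path joining them. It contains at most two $\omega$-columns and two $\delta v$-columns. Therefore $\|d_i\|_H^2=O(1)$.

If $L$ is rational, clearing denominators gives an integer matrix with $O(T)$ rows of bounded norm. Cramer's rule and Hadamard's inequality bound the entries of the kernel vectors by $2^{O(T)}$. On the uniform feeder, the two kinds of rows have norms at most $\sqrt8$ and $\sqrt3$, so the bound is $24^{nT/2}$. In each case, (10) concludes the proof. □

***Lemma* A.3** (Slow modes)
Suppose that some feasible data have a strict multiplier with active set $A$. Let $y\neq0$ be in the range of $G_A$, and suppose that $G_Ad=y$ implies $\|d\|_H\ge\Delta>0$. Then, for every admissible step,
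$$\mathcal N(T)\ge\frac{\rho(M)\Delta^2}{2\|y\|^2}.$$

*Proof*
The least value of $\|d\|_H^2$ is $y^\top M_A^\dagger y$, where $\dagger$ denotes the pseudoinverse. So $M_A$ has an eigenvalue $\sigma\in(0,\|y\|^2/\Delta^2]$. Extend a corresponding eigenvector $\phi$ by zero outside $A$. By strictness, for small $\varepsilon>0$, the sequence
$$\psi^k=\psi^\star+\varepsilon(1-\gamma\sigma)^k\phi$$
solves (4). Since $G^\top\phi\ne0$, we obtain $\mathcal N(T)\ge1/(\gamma\sigma)\ge\rho(M)/(2\sigma)$. □

***Lemma* A.4** (Choice of forecasts)
Choose voltages $w$, battery schedules $v$ and injections $q$, each within its own bounds. Let $\lambda$, $m$ and $\nu$ be combinations, with positive coefficients, of all the active outward normals of these three constraint sets, respectively. In particular, $\nu_l=0$ for $l\notin\mathcal R$. Suppose that
$$w(t)+W\lambda(t)=c\,m(t)-s\,\nu(t)\qquad\text{for all }t.\tag{11}$$
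Then $(v,q)$ is optimal, with voltages $w$ and a strict multiplier, for
$$p=v+Lm-c\lambda,\qquad r=q+L\nu+s\lambda,\qquad\pi=0.$$

*Proof*
These data give $WP=m-cW\lambda$ and $WQ=-\nu-sW\lambda$, which are the stationarity conditions of (3). Equation (11) then gives (1). □

***Definition* A.1** (Patterns)
A *pattern* assigns to each slot a set $F_t\subseteq\mathcal G$ and disjoint sets $Z_t,Y_t\subseteq\mathcal R$. Its *pinned variables* are
$$w_b(t)\ (b\notin F_t),\quad x_l(t)\ (l\in Z_t),\quad v_l(t)\ (l\in Y_t),\quad q_l(t)\ (l\in\mathcal R\setminus Y_t).$$
Each slot has one of the following types, where sets not mentioned are empty.

- An *idle* slot has $F_t=Z_t=Y_t=\emptyset$.
- A *transfer* $(b,l)$ has $F_t=\{b\}$ and $Z_t=\{l\}$, where $l\in S_b$ and $|S_b|\ge2$.
- A *held transfer* $(b,l;h)$ has, in addition, $Y_t=\{h\}$, where $h\in S_b\setminus\{l\}$ and $|S_b|\ge3$.
- A *sweep* is defined on the uniform feeder. Let $J=\lfloor n/3\rfloor$ and $\mathcal B=\{3j-2,3j-1:1\le j\le J\}$. The right and left sweeps are, respectively,
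$$\begin{aligned}F_t&=\mathcal B\setminus\{1\},&Z_t&=\{3j-2:1\le j\le J\}\cup\{3j:1\le j<J\},\\ F_t&=\mathcal B\setminus\{3J-1\},&Z_t&=\{3j-1:1\le j\le J\}\cup\{3j:1\le j<J\}.\end{aligned}$$

***Lemma* A.5** (Propagation)
For any pattern, $\xi_{\mathcal R}(0)$, $\delta p$ and the deviations of the pinned variables can be prescribed arbitrarily in (7). They determine $\omega$, $\xi_{\mathcal R}$ and $\chi_{\mathcal R}$ linearly, and one may take $\delta v_l=0$ for $l\notin\mathcal R$.

If $\delta p(t)$ and the pinned deviations of slot $t$ vanish, then:

1. An idle slot leaves $\xi_{\mathcal R}$ unchanged.
2. A transfer $(b,l)$, held or not, has $\omega_b(t)=c\xi_l(t-1)/L_{lb}$. It leaves $\xi_h$ unchanged for $h\in Y_t$, and gives
$$\xi_j(t)=\xi_j(t-1)-\frac{L_{jb}}{L_{lb}}\,\xi_l(t-1),\qquad j\in\mathcal R\setminus Y_t.$$
3. Let $c\xi(t-1)=-L\zeta$, with $\zeta$ supported on $\mathcal B$. A sweep gives $c\xi(t)=-L\zeta'$, where $\zeta'=\zeta+\omega(t)$. For a right sweep, $\zeta_1'=\zeta_1$ and $|\zeta'_{3J-1}|=\|\zeta'\|_\infty=2^J|\zeta_1|$. For a left sweep, nodes $1$ and $3J-1$ exchange roles. In both cases, $c\|\xi(t)\|_\infty\ge\frac32\|\zeta'\|_\infty$.

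*Proof*
For a right sweep and a vector $\zeta'$ supported on $\mathcal B$, the equations $(L\zeta')_{Z_t}=0$ read
$$\zeta'_{3j-1}=2\zeta'_{3j-2}\quad(j\le J),\qquad\zeta'_{3j+1}=-\zeta'_{3j-1}\quad(j<J).\tag{12}$$
For a left sweep, the first relation becomes $\zeta'_{3j-2}=2\zeta'_{3j-1}$. In either case, a solution supported on $F_t$ is zero, so the square block $L_{Z_tF_t}$ is invertible. For transfers, this is immediate.

In each slot, the rows $Z_t$ of (7) therefore determine $\omega_{F_t}(t)$. The rows $Y_t$ then determine $\chi_{Y_t}(t)$, and the other limited rows determine the remaining entries of $\xi_{\mathcal R}(t)$. Each unlimited row is satisfied by choosing $\chi_l(t)$.

Statements 1–3 follow by substitution and (12). For the last inequality, the largest entry of $\zeta'$ has one neighbor equal to zero and one equal to half its value, where the connection point counts as zero. □

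Fix an integer $k_0$ with $\beta_l/(2k_0)<\min\{V^l_{\rm ch},-V^l_{\rm dis}\}$ for all $l$, and let $K=2k_0+2$. A pattern is *spaced* if its non-idle slots are multiples of $K$.

***Lemma* A.6** (Battery schedules)
Prescribe energy or rate bounds of a battery, each on a chosen side, at slots $t\ge K$ that are at least $K-1$ apart. There is a feasible schedule starting at $\beta_l/2$ whose active constraints are exactly these. Its other constraints have slack bounded below independently of $T$.

*Proof*
Let the battery rest at $\beta_l/2$. To meet an energy bound, ramp linearly to it in $k_0$ slots and back in $k_0$ slots. To meet a rate bound $V$, ramp to $(\beta_l-V)/2$, move to $(\beta_l+V)/2$ in one slot, and ramp back. Both levels are interior by Assumption 2.2. The excursions do not overlap, and the last may be truncated at $T$. Only finitely many levels and rates occur. □

***Lemma* A.7** (Realization)
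Consider a pattern that is spaced or has no held transfers. There are feasible data with $\pi=0$ and a strict multiplier whose active set consists of one bound for each pinned variable, and possibly some bounds of batteries outside $\mathcal R$. For a fixed microgrid, the forecast entries are $O(T)$.

*Proof*
For a spaced pattern, take the schedules of the limited batteries from Lemma A.6. Otherwise, set $x_l(t)=0$ for $l\in Z_t$, and use one small positive level at all other times, including $t=0$. For $l\in\mathcal R$, let $m_l$ be the sum of the active outward normals. Its entries are $O(T)$.

For each slot, we seek $u\in\mathbb R^n$ such that
$$u_j=0\iff j\in F_t,\qquad (Wu)_j=0\iff j\in Y_t.\tag{13}$$
If $Y_t=\emptyset$, the indicator of $\mathcal G\setminus F_t$ works, since $F_t$ contains no whole component.

For a held transfer $(b,l;h)$, consider $U=\{u:u_b=0,\ (Wu)_h=0\}$. If $u_j$ vanished on $U$ for some $j\ne b$, then $W\mathbf e_h\in\operatorname{span}(\mathbf e_b,\mathbf e_j)$. If $(Wu)_j$ vanished on $U$ for some $j\ne h$, then $L\mathbf e_b\in\operatorname{span}(\mathbf e_h,\mathbf e_j)$. Both are impossible, because $|S_b|\ge3$ gives each of these vectors at least three nonzero entries. A generic $u\in U$ thus satisfies (13).

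Set $w_j(t)$ to $w_{\max}$, $w_{\min}$ or $0$ according to whether $u_j$ is positive, negative or zero. Let $\lambda(t)=\Lambda u+u'$, where $u'=0$ unless the slot is a held transfer. In that case, choose $j\ne b$ in the component of $h$ and take
$$u'=\frac{c\,m_h(t)-w_h(t)}{W_{hj}}\,\mathbf e_j.$$

Define $\nu_l(t)$ for $l\in\mathcal R$ by (11). It vanishes on $Y_t$. For a sufficiently large $\Lambda=O(T)$, it is nonzero on $\mathcal R\setminus Y_t$, and $\lambda(t)$ has the signs of $u$. Set $q_l(t)=\bar q_l\operatorname{sgn}\nu_l(t)$.

For $l\notin\mathcal R$, set $q_l=\nu_l=0$ and define $m_l$ by (11). Every solvable linear program has a strictly complementary primal–dual solution [16]. Apply this to the maximization of $m_l^\top v_l$ over the schedules of battery $l$ that start at $\beta_l/2$. It gives a schedule at which $m_l$ is a positive combination of all active normals. Lemma A.4 completes the proof. □

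***Lemma* A.8** (Amplification)
If $\mathcal R$ is not balanced, there are $l\in\mathcal R$, $\mu>1$ and a finite sequence of transfers, possibly held, with the following properties. The sequence begins with a transfer $(b,l)$. Starting from $\xi_{\mathcal R}=\mathbf e_l$, repeating it $j$ times gives $|\xi_l|\ge\mu^j$.

*Proof*
Suppose first that all footprints have at most two elements. If $S_b=\{l,h\}$, the transfer $(b,l)$ maps $\mathbf e_l$ to $-(L_{hb}/L_{lb})\mathbf e_h$. Since (2) has no solution, the moduli of these factors have a product different from one along some closed walk of footprints. Traverse that walk in the direction in which the product exceeds one.

Otherwise, some footprint $S_b$ contains three nodes, which we label $1,2,3$. Put $y_i=\xi_i/L_{ib}$. A transfer $(b,i)$ subtracts $y_i$ from each of these three coordinates, except a held one. The sequence $(b,1)$, $(b,2;3)$, $(b,3)$, $(b,2;1)$ therefore acts as
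$$\begin{aligned}(y_1,0,y_3)&\mapsto(0,-y_1,y_3-y_1)\mapsto(y_1,0,y_3-y_1)\\&\mapsto(2y_1-y_3,\,y_1-y_3,\,0)\mapsto(2y_1-y_3,\,0,\,y_3-y_1).\end{aligned}$$
The condition $y_1y_3\le0$ is preserved, so each repetition at least doubles $|y_1|$. □

## B. PROOF OF THEOREMS 3.1 AND 3.2

All upper bounds follow from (5) and Lemmas A.1 and A.2. On the uniform feeder, we also use that $\rho(M)$ is polynomially bounded in $n$ and $T$. It remains to prove the lower bounds.

*The cubic bound.* By Assumption 2.2, from any interior energy level at least one of the two extreme rates leads to another interior level. Start battery $1$ half full and run it in this way for $T-K$ slots. Then empty it linearly during the last $K$ slots. Keep all other batteries half full.

Let $m_1$ be a small constant multiple of the sum of the active normals of battery $1$, and let $m_l=0$ for $l\ne1$. Only one energy bound is active, so the constant can be chosen independently of $T$ with $w=c\,m$ interior. Take $q=\lambda=\nu=0$ and apply Lemma A.4.

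Prescribe $\delta v_1(t)=1$ for $t\le T-K$, together with $\xi_1(T)=0$. This defines a vector $y$ in the range of $G_A$, with $\|y\|^2=O(T)$. In every solution of $G_Ad=y$, the last $K$ entries of $\delta v_1$ sum to $-(T-K)$. Hence $\|d\|_H^2=\Omega(T^2)$. Lemma A.3 and (5) give $\mathcal N(T)=\Omega(T^3)$.

In the remaining cases, we realize a pattern by Lemma A.7. We define $y$ by prescribing a few pinned deviations and setting those of all other active constraints to zero. By Lemma A.5, $y$ lies in the range of $G_A$ and determines $\omega$. Inequality (8) then supplies the constant $\Delta$ of Lemma A.3.

*The quartic bound.* Choose $b$ with $S_b=\{l,h\}$. Alternate the transfers $(b,l)$ and $(b,h)$ at slots $K,2K,3K,\dots$. Their composition fixes $\mathbf e_l$. Prescribe $\chi_l=1$ at the idle slots $1,2K+1,4K+1,\dots$, so that $\|y\|^2=O(T)$.

Each such slot adds $s/c$ to $\xi_l$. The $j$th transfer $(b,l)$ therefore has $\omega_b=js/L_{lb}$, and we may take $\Delta^2=\Omega(T^3)$. Hence $\mathcal N(T)=\Omega(T^4)$.

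*The exponential bound.* Repeat the sequence of Lemma A.8 at the multiples of $K$, and prescribe only $\chi_l(1)=1$. Then $\|y\|=O(1)$ and $\xi_{\mathcal R}(1)=(s/c)\mathbf e_l$. There are $\Theta(T)$ repetitions, so the first transfer of the last one has $|\omega_b|\ge2^{\Omega(T)}$. Thus $\Delta\ge2^{\Omega(T)}$, which completes the proof of Theorem 3.1.

*The uniform feeder.* Use a right sweep in every odd slot and a left sweep in every even slot. Prescribe only $\omega_1(1)=1$. Then $\zeta(t)=\sum_{i\le t}\omega(i)$ is supported on $\mathcal B$ and satisfies $c\xi(t)=-L\zeta(t)$.

Let $b=3J-1$ if $T$ is odd, and $b=1$ otherwise. By (12) and Lemma A.5,
$$|\zeta_b(T)|=2^{JT},\qquad|\zeta_b(T-1)|\le2^{J(T-2)}.$$
Hence $|\omega_b(T)|\ge\frac34\,2^{JT}$. Node $b$ is adjacent to node $3J$ or to the connection point, where the voltage deviation is zero. Therefore
$$\omega(T)^\top L\omega(T)\ge\tfrac9{16}\,4^{JT}.$$

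The weight of the voltage bounds at node $1$ equals $\|y\|$. These two bounds in slot $1$ give a principal submatrix of $M$ with eigenvalue $2\|y\|^2W_{11}=2\|y\|^2$. So $\rho(M)\ge2\|y\|^2$, and Lemma A.3 proves Theorem 3.2. □

## C. PROOF OF THEOREMS 4.1 AND 4.2

*Proof of Theorem 4.1*
Use the data and the vector $y$ from the exponential bound in Appendix B. The nonzero eigenvalues of $DM_A$ are the nonzero stationary values of
$$\frac{(G_Ad)^\top D\,(G_Ad)}{\|d\|_H^2}.$$
The least-norm solution of $G_Ad=y$ is $H$-orthogonal to $\ker G_A$. Hence the least nonzero eigenvalue satisfies $\sigma_{\min}\le y^\top Dy/\Delta^2$.

Node $l$ has a neighbor $j$. Let $d$ have only the nonzero entries $\chi_l(1)=1$ and $\chi_j(1)=-W_{ll}/W_{lj}$. This deviation has norm $O(1)$ and leaves $w_l$ unchanged. Thus $G_Ad$ agrees with $y$ on the constraints of node $l$. Since $D$ is node-wise, $\sigma_{\max}=\Omega(y^\top Dy)$. Consequently, $\sigma_{\max}/\sigma_{\min}\ge2^{\eta T}$ for all large $T$, with $\eta>0$ independent of $D$.

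We finish with the characteristic polynomial argument of [13]. On an eigenvector with eigenvalue $\sigma$, recursion (6) has a monic characteristic polynomial of degree $\ell$. Its value at $1$ is $\sigma\sum_ib_i$. Suppose that all roots for $\sigma_{\min}$ and $\sigma_{\max}$ have modulus at most $\varrho<1$. Then
$$(1-\varrho)^\ell\le\sigma_{\min}\Big|\sum_ib_i\Big|,\qquad\sigma_{\max}\Big|\sum_ib_i\Big|\le2^\ell.$$
It follows that $\varrho\ge1-2^{1-\eta T/\ell}$. An eigenvector with $\sigma\ne0$ is not in $\ker G_A^\top$, so its mode affects the schedule. □

*Proof of Theorem 4.2*
Part 1 follows from Lemmas A.1 and A.2. For parts 2 and 3, we follow an amplifying pattern by its mirror image in time.

*The amplifying half.* Let $T_1=\lfloor T/2\rfloor$. On slots $1,\dots,T_1$, repeat the sequence of Lemma A.8 at the multiples of $K$, keeping the last $K$ slots idle. Put $f=\mathbf e_l$. On the uniform feeder, use alternating right and left sweeps at these slots instead, and put $f=-L\mathbf e_1$.

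Consider the solution of (7) with $\delta p(1)=f$ and zero pinned deviations. Let $\Gamma$ be the largest value of $|\xi_j(t)|$ over $j\in\mathcal R$ and $t\le T_1$, attained at $(j_*,t_*)$. Then $\Gamma\ge2^{\Omega(T)}$, and $\Gamma\ge2^{\Omega(nT)}$ on the uniform feeder.

Make all slots after $t_*$ idle, and change the sign of $f$ if needed, so that $\xi_{j_*}(T_1)=\Gamma$. By Lemma A.5, all constrained variables deviate by $O(\Gamma)$ in this solution. By linearity, every solution of (7) on these slots with forcing $\delta p(1)=\varepsilon f$ satisfies
$$\xi_{j_*}(T_1)=\Gamma\varepsilon+\varphi,\tag{14}$$
where $\varphi$ is a fixed linear combination of $\xi_{\mathcal R}(0)$ and the pinned deviations.

*The mirrored half.* Now let $\delta p(1)=\varepsilon f$ and $\delta p(2T_1)=-\varepsilon f$. Given a solution of (7) on $2T_1$ slots, define
$$\hat\xi(t)=\xi(2T_1-t),\quad\hat\omega(t)=-\omega(2T_1+1-t),\quad\hat\chi(t)=-\chi(2T_1+1-t).$$
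This solves (7) on the first $T_1$ slots, with the same forcing $\varepsilon f$. Applying (14) to it gives
$$\xi_{j_*}(T_1)=\Gamma\varepsilon+\hat\varphi,\tag{15}$$
where $\hat\varphi$ is a fixed linear combination of $\xi_{\mathcal R}(2T_1)$ and the deviations of the mirrored pinned variables. The variables in $\varphi$ and those in $\hat\varphi$ are distinct.

*The data.* Construct a reference point as follows. Put each pinned variable at the bound that makes its term in $\varphi$ nonpositive for all deviations that respect that bound. Put each mirrored variable, and each $x_j(2T_1)$ with $j\in\mathcal R$, at the bound that makes its term in $\hat\varphi$ nonnegative. Either bound may be used for a zero coefficient.

The prescribed bounds of each battery are at least $K-1$ slots apart, so Lemma A.6 supplies the battery schedules. Set all other voltages and injections to zero. Finally, choose
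$$r=0,\qquad\pi=0,\qquad p=v+(Lw-sq)/c.$$
These data have entries $O(1)$, and the reference point is feasible for them. All bounds that were not prescribed have slack bounded below by a positive constant.

Add the perturbation $\delta p$ above. Every feasible schedule has $\xi(0)=0$ and $\varphi\le0\le\hat\varphi$. Equations (14) and (15) then force
$$\xi_{j_*}(T_1)=\Gamma\varepsilon.$$

A feasible schedule exists whenever $|\varepsilon|\le a/\Gamma$, for a small constant $a>0$. Indeed, take $\varepsilon$ times the amplifying solution, followed by its mirror image, and by a zero deviation in the last slot if $T$ is odd. This leaves all prescribed variables unchanged and moves the other constrained variables by $O(a)$. The choices $\varepsilon=\pm a/\Gamma$ prove part 2.

*The iteration count.* With $g^\circ=Gz^\circ-g$, iteration (4) reads
$$\psi^{k+1}=[(I-\gamma M)\psi^k+\gamma g^\circ]_+,\qquad Gz^k-g=g^\circ-M\psi^k.$$
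For both data sets, $z^\circ=(p,0)$, and its voltages $w$ are zero. The two vectors $g^\circ$ thus differ only in the battery rows of at most two nodes. Their difference has norm $\epsilon_0=O(\sqrt T/\Gamma)$.

Since $\|I-\gamma M\|\le1$, the two multiplier sequences differ by at most $k\gamma\epsilon_0$ after $k$ steps. The vectors $Gz^k-g$ then differ by at most $(1+2k)\epsilon_0$. For all $k$ up to a small constant multiple of $\Gamma/\sqrt T$, the two computed values of $x_{j_*}(T_1)$ are therefore within $a$ of each other. The optimal values differ by $2a$, so at each such $k$ one of the two errors is at least $a/2$. This proves part 3. □
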